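\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\com}{\operatorname{com}}

\title{Multilevel Regeneration: Sketching the Inverse of a\\ Diagonally Dominant Matrix in $\tO(m/\epsilon)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be a nonsingular, row diagonally dominant real matrix of order $d$ with $m$ nonzero entries. No symmetry or sign pattern is assumed. We give a randomized algorithm that compresses $B^{-1}$ into $\tO(d/\epsilon)$ numbers in $\tO(m/\epsilon)$ arithmetic operations. For any fixed vector $b$ with $s$ nonzero entries, any coordinate of $x=B^{-1}b$ can then be recovered, with high probability, to within $\epsilon s\|x\|_\infty$ in $\tO(s\epsilon^{-2/3})$ operations. Here $\tO$ hides logarithmic factors, including those in the condition number after row scaling. The error is relative to the solution, however much cancellation occurs in forming it. As a consequence, the effective resistances of all edges of any connected graph with polynomially bounded weights can be computed to relative error $\epsilon$ in $\tO(m/\epsilon)$ operations. This bound was known for expanders and posed as an open problem in general. The method regenerates the Ulam--von Neumann walk on logarithmically many nested sets of states, which yields block triangular factors of $B^{-1}$ with small $\ell_1$ norms. We also show that the storage is optimal up to logarithmic factors for $1/d\le\epsilon\le1/3$, and that the inverse, with columns scaled to unit diagonal, has factorization norm at most $4(1+\ln d)$, which is sharp up to a constant.
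\end{abstract}

\section{Introduction}
\label{sec:intro}

Random walks have been used to invert matrices since the scheme of Ulam and von Neumann, recorded by Forsythe and Leibler~\cite{FL}. An entry of $C=(I-A)^{-1}$ is written as the expected weighted number of visits that a walk pays to a state. Ghosh, Horesh, Kalantzis, Lu and Nowicki~\cite{GHKLN} recently reorganized this scheme around regeneration. They use the identity $C_{i,j}=\ex[\alpha^{ij}]\,C_{j,j}$, where $\alpha^{ij}$ is the weight gathered between a visit to $i$ and the next visit to $j$, so that one untruncated trajectory serves the whole inverse. Their algorithm maintains a separate regenerative quantity for each of the $d^2$ pairs of states.

In this paper we ask how many such quantities are really needed, and how quickly they can be found. We consider real matrices with $\|A\|_\infty\le1$ and $B=I-A$ nonsingular. Every nonsingular row diagonally dominant matrix takes this form after its rows are divided by the diagonal. At accuracy $\epsilon$, about $d/\epsilon$ quantities turn out to be necessary and sufficient, and about $1/\epsilon$ linear solves produce them.

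The idea is to let the walk regenerate on a nested family of sets, chosen so that no state is reached too often by the walks that run from one set to the next. This splits $C$ into two factors. The first has rows of logarithmic $\ell_1$ norm. The second maps a sparse right-hand side to a vector whose $\ell_1$ norm is controlled by the \emph{solution}. The distinction matters: an effective resistance is a difference of entries of an inverse, and it can be far smaller than those entries.

Our contributions are the following.
\begin{itemize}
\item {\bf Algorithm:} After a setup of $\tO(m/\epsilon)$ operations, any coordinate of $x=Cb$, for a fixed $b$ with $s$ nonzero entries, is available to within $\epsilon s\|x\|_\infty$ in $\tO(s\epsilon^{-2/3})$ operations, with high probability (Theorem~\ref{thm:main}). In particular, every entry $C_{i,j}$ is available to within $\epsilon|C_{j,j}|$. The number of solves and the number of stored values do not depend on the conditioning. The cost of a solve depends on it polylogarithmically.
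\item {\bf Applications:} For an irreducible Markov chain, reversible or not, the same setup gives all commute times to relative error $\epsilon$, and all $d^3$ probabilities of reaching $j$ before $k$ from $i$ to additive error $\epsilon$ (Corollary~\ref{cor:chain}). Here the logarithmic factors involve the largest mean hitting time. For connected graphs with polynomially bounded weights, all edge resistances are obtained in $\tO(m/\epsilon)$ operations (Corollary~\ref{cor:res}). This answers the question of Dwaraknath, Karmarkar and Sidford~\cite{DKS}.
\item {\bf Analysis:} We prove the $\ell_1$ bounds on the two factors (Theorem~\ref{thm:factor}), a matching lower bound on storage (Proposition~\ref{prop:space}), and that the largest factorization norm of $C\diag(C)^{-1}$ over our class is of order exactly $\log d$ (Theorem~\ref{thm:gamma}).
\end{itemize}
The error is measured against the largest coordinate of the solution, so much smaller coordinates are not resolved. The main algorithm uses the walk for its design and analysis, and calls a linear solver for its arithmetic. Appendix~B gives a variant that uses only walks, with a weaker guarantee.

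\medskip\noindent\textbf{Related work.}
The solvers of Cohen et al.~\cite{CKPPSV,CKKPPRS} give one column of $C$ in $\tO(m)$ operations, hence all of $C$ in $\tO(md)$. Ghadiri, Nguyen and Yang~\cite{GNY} study the stronger requirement of small relative error in every entry. For nonsymmetric M-matrices their running times are superquadratic, and they show that with floating-point input that problem is as hard as all-pairs shortest paths.

Spielman and Srivastava~\cite{SS} sketch all effective resistances in $\tO(m/\epsilon^2)$ operations. The same bound holds for commute times in directed graphs~\cite{CKPPSV,CKKPPRS}. Both sketches represent a quadratic form, and so see only the symmetric part of a scaled inverse. The dependence on $\epsilon$ was improved to $\tO(d^2/\epsilon)$ by Jambulapati and Sidford~\cite{JS} and, for all edges, to $m^{1+o(1)}\epsilon^{-3/2}$ by Chu et al.~\cite{Chu}. For expanders, Li and Sachdeva~\cite{LS} obtained a sketch of size $\tO(d/\epsilon)$, and \cite{DKS} built one in $\tO(m/\epsilon)$ operations, leaving general graphs open. The recent estimator of Li and Yang~\cite{LY} applies to general graphs, but its high accuracy is in an aggregate sense over the edges.

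The closest work to ours is~\cite{DKS}. From it we take the idea of hashing an asymmetric product of two vectors of small $\ell_1$ norm. The factorization used there has small norms only under expansion; ours needs neither expansion nor symmetry.

Several other ingredients are known. Inverse triangular factors underlie factored approximate inverses~\cite{BMT}. Elimination by levels appears in~\cite{KLPSS}, and elimination orders were used to localize electrical flows in~\cite{SRS}. Walks stopped at random terminals appear in~\cite{DGGP}, and the counting of records under random ranks in~\cite{Cohen}. Our thinning loop is an iterated sampling argument in the style of Clarkson~\cite{Clarkson}. Probing an inverse with colorings is studied in~\cite{TS,SO}, and the random colorings we use are those of Cormode and Muthukrishnan~\cite{CM1,CM2}. Summing large terms exactly and sampling the rest is the principle of the bidirectional estimator of~\cite{LBG}.

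\medskip\noindent\textbf{Organization.}
Section~\ref{sec:walk} recalls the walk and proves a localization estimate. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:app} treats Markov chains and graphs, and Section~\ref{sec:conc} concludes.

\medskip\noindent\textbf{Notation.}
We write $[d]=\{1,\dots,d\}$ and $L=\lfloor\log_2d\rfloor+1$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, $\rho(\cdot)$ is the spectral radius, and $|A|$ is taken entrywise. The coordinate projection onto $S\subseteq[d]$ is $\Pi_S$. We call $A\in\mathbb R^{d\times d}$ \emph{admissible} if $\|A\|_\infty\le1$ and $B=I-A$ is nonsingular, and \emph{transient} if moreover $\rho(|A|)<1$. We put $C=B^{-1}$, let $m\ge d$ bound the number of nonzero entries of $A$, and let $\kappa\ge2$ be a given upper bound on $\|C\|_\infty$. The symbol $\tO$ hides a fixed power of $\log(d\kappa/(\epsilon\delta))$, where $\delta$ is the failure probability. Arithmetic operations, comparisons, square roots and random draws have unit cost.

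\section{The Ulam--von Neumann walk and regeneration at a set}
\label{sec:walk}

Let $A$ be transient. The walk $Z_n$ moves from $i$ to $j$ with probability $|A_{i,j}|$ and dies with the remaining probability. Its weight $W_n\in\{\pm1\}$ is the product of the signs of the entries of $A$ used in the first $n$ moves. We write $\pr_i$ and $\ex_i$ for the walk started at $i$. For $T\subseteq[d]$ let $\tau_T=\inf\{n\ge0:Z_n\in T\}$, with $\inf\emptyset=\infty$, and let $\tau_j=\tau_{\{j\}}$. Define
\[
G_T(i,j)=\ex_i\Big[\sum_{0\le n<\tau_T}W_n\,1_{[Z_n=j]}\Big],\qquad
H_T(i,t)=\ex_i\big[W_{\tau_T}\,1_{[\tau_T<\infty,\ Z_{\tau_T}=t]}\big].
\]
By the Neumann series, $G_T$ is the inverse of the principal submatrix of $B$ indexed by $[d]\setminus T$, padded with zeros. Thus $G_\emptyset=C$ and $G_{[d]}=0$. The columns of $H_T$ outside $T$ vanish, and $\|H_T\|_\infty\le1$. We write $\bar G_T$ for the matrix $G_T$ formed from $|A|$. The strong Markov property gives
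\begin{equation}
\label{eq:bar}
\bar G_T(t,j)=\pr_t(\tau_j<\tau_T)\,\bar G_T(j,j).
\end{equation}

\begin{lemma}
\label{lem:regen}
If $T\subseteq T'$, then $G_T=G_{T'}+H_{T'}\Pi_{T'\setminus T}\,G_T$. Moreover, $H_T=I-G_TB$.
\end{lemma}
\begin{proof}
Split the sum defining $G_T$ at time $\tau_{T'}\le\tau_T$. The earlier terms give $G_{T'}$. There are later terms only if the walk enters $T'$ at a state of $T'\setminus T$. From there it starts afresh, and the weights multiply. For the pair $(\emptyset,T)$ the identity reads $C=G_T+H_TC$, and we multiply this by $B$ on the right.
\end{proof}

For the pair $(\emptyset,\{j\})$, column $j$ of the identity is $C_{i,j}=H_{\{j\}}(i,j)C_{j,j}$, which is the regenerative formula of~\cite{GHKLN}. It implies
\begin{equation}
\label{eq:col}
\|Ce_j\|_\infty=|C_{j,j}|.
\end{equation}
If $A$ is only admissible, then $(1-\eta)A$ is transient for $0<\eta<1$, and \eqref{eq:col} follows by letting $\eta\to0$. In particular $C_{j,j}\neq0$.

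The next estimate is what makes the algorithm insensitive to cancellation.

\begin{lemma}
\label{lem:local}
Let $x=Cb$, and let $J$ be the support of $b$. For every $T\subseteq[d]$ and $t\in[d]$,
\[
|(G_Tb)_t|\le2\|x\|_\infty\sum_{j\in J}\pr_t(\tau_j<\tau_T).
\]
\end{lemma}
\begin{proof}
Put $z=G_Tb$. By Lemma~\ref{lem:regen}, $z=G_TBx=x-H_Tx$, so $\|z\|_\infty\le2\|x\|_\infty$. Now apply Lemma~\ref{lem:regen} with $T'=T\cup J$. The columns of $G_{T'}$ in $J$ vanish, so $G_{T'}b=0$ and $z=H_{T'}\Pi_{J\setminus T}\,z$. Row $t$ of $H_{T'}\Pi_{J\setminus T}$ has $\ell_1$ norm at most $\pr_t(\tau_J<\tau_T)$. A union bound over $J$ finishes the proof.
\end{proof}

\section{A multilevel regenerative algorithm}
\label{sec:alg}

\subsection{The basics of the multilevel algorithm}

Let $A$ be transient. A \emph{hierarchy} with $n$ levels is a chain $[d]=T_0\supseteq T_1\supseteq\dots\supseteq T_n=\emptyset$. Its levels $S_\ell=T_\ell\setminus T_{\ell+1}$ partition $[d]$. Set
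\begin{equation}
\label{eq:XY}
X=\sum_{\ell=0}^{n-1}H_{T_\ell}\Pi_{S_\ell},\qquad
Y=\sum_{\ell=0}^{n-1}\Pi_{S_\ell}G_{T_{\ell+1}} .
\end{equation}
Row $i$ of $X$ records where the walk from $i$ first enters each set. Row $t$ of $Y$ records the visits of the walk from $t$ until it reaches a higher level. If the states are ordered by level, $X$ is unit upper triangular and $Y$ is block lower triangular. For sets $S,T$, define the \emph{load} on a state $j$ by
\[
\mu_j(S,T)=\sum_{t\in S}\pr_t(\tau_j<\tau_T).
\]
The load does not increase when $S$ shrinks or $T$ grows.

\begin{lemma}
\label{lem:XY}
We have $C=XY$ and $\|X\|_\infty\le n$. For every $b$ with support $J$,
\[
\|Yb\|_1\le2\|Cb\|_\infty\sum_{j\in J}\ \sum_{\ell=0}^{n-1}\mu_j(S_\ell,T_{\ell+1}).
\]
\end{lemma}
\begin{proof}
The levels are disjoint, so Lemma~\ref{lem:regen} gives
\[
XY=\sum_\ell H_{T_\ell}\Pi_{S_\ell}G_{T_{\ell+1}}=\sum_\ell(G_{T_{\ell+1}}-G_{T_\ell})=C.
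\]
Each term of $X$ has norm at most one. The last bound is Lemma~\ref{lem:local}, summed over $t\in S_\ell$ and over $\ell$.
\end{proof}

We therefore want few levels and a small load on \emph{every} state. Uniformly random sets do not achieve this. If all states lead directly to one state $j$, then $\mu_j(S,T)=|S\setminus T|$ unless $j\in T$. The algorithm must find such states.

\subsection{Implementation of the multilevel algorithm}

A \emph{load test} for $(S,T)$ labels each state heavy or light. It is \emph{correct} if $\mu_j(S,T)>8L$ for every heavy $j$, and $\mu_j(S,T)\le32L$ for every light $j$. Appendix~A implements such a test with logarithmically many solves.

\begin{algo}[Construction of the hierarchy]
\label{alg:hier}
Set $U_0=[d]$. For $\ell=0,\dots,L-1$:
\begin{enumerate}
\item Set $U=\emptyset$, $J=[d]$ and $h=\lfloor|U_\ell|/(2L)\rfloor$.
\item While $J\neq\emptyset$, make the following \emph{trial}.
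\begin{enumerate}
\item Draw $h$ independent uniform states from $J$. Let $U'$ be $U$ together with these states.
\item Run a load test for $(U_\ell,U')$. Let $J'$ be the set of heavy states in $J$.
\item If $|J'|\le|J|/2$, \emph{accept}: replace $(U,J)$ by $(U',J')$.
\end{enumerate}
\item Set $U_{\ell+1}=U$.
\end{enumerate}
Output $T_\ell=U_\ell\cup U_{\ell+1}\cup\dots\cup U_L$ for $\ell=0,\dots,L$.
\end{algo}

The factors $X$ and $Y$ may be dense, so we never form them. We probe them with random colorings. The following lemma is a version of the sketches in~\cite{CM1,CM2}. We prove it because we need it to tolerate inexact measurements.

\begin{lemma}
\label{lem:color}
For every integer $r\ge1$ there is a random $0/1$ matrix $\Phi_r$, with $d$ columns and $O(rL\log(2d/\delta))$ rows, with the following property. Fix $v\in\mathbb R^d$ and a positive $\Lambda\ge\|v\|_1$. With probability at least $1-\delta$, both statements below hold for every $u$ with $\|u-\Phi_rv\|_\infty\le\Lambda/(8r)$.
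\begin{enumerate}
\item[(i)] For each $t$, a \emph{point estimate} $\tilde v_t$ with $|\tilde v_t-v_t|\le\Lambda/(2r)$ is obtained from $O(\log(2d/\delta))$ entries of $u$.
\item[(ii)] A \emph{list} of $\tO(r)$ indices that contains every $t$ with $|v_t|\ge\Lambda/r$ is obtained from $u$ in $\tO(r)$ operations.
\end{enumerate}
Neither procedure needs to know $\Lambda$.
\end{lemma}
\begin{proof}
Take $O(\log(2d/\delta))$ independent uniform colorings of $[d]$ with $16r$ colors. The rows of $\Phi_r$ are the indicators of the color classes and, for each class and each of the $L$ binary digits of an index, the indicators of the two parts into which that digit splits the class.

Call a coloring good for $t$ if the sum of $|v_{t'}|$ over the other members $t'$ of its class is at most $\Lambda/(4r)$. This has probability at least $3/4$, by Markov's inequality. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ most colorings are good for each $t$.

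In a good coloring, the measurement of the class of $t$ is within $3\Lambda/(8r)$ of $v_t$. The median over the colorings gives (i). For (ii), let each class nominate the index obtained by choosing, for every digit, the part whose measurement is larger in modulus. Suppose that $|v_t|\ge\Lambda/r$ and the coloring is good for $t$. Then the part containing $t$ has measured modulus at least $5\Lambda/(8r)$, and the other at most $3\Lambda/(8r)$. So $t$ is nominated.
\end{proof}

The parameters of the remaining two algorithms are
\[
\eta=\frac{\epsilon}{8\kappa},\qquad r=\Big\lceil\frac{768L^3}{\epsilon}\Big\rceil,\qquad k=\lceil r^{2/3}\rceil,\qquad N=\lceil2k\ln(12/\delta)\rceil .
\]

\begin{algo}[Setup]
\label{alg:setup}
The input is an admissible $A$ and $\kappa,\epsilon,\delta$.
\begin{enumerate}
\item Replace $A$ by $(1-\eta)A$, and run Algorithm~\ref{alg:hier}. This defines $X$ and $Y$ through \eqref{eq:XY}.
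\item Draw $\Phi_r$ and $\Phi_k$ from Lemma~\ref{lem:color}, each with failure probability $\delta/6$. Compute $X\Phi_r^\top$, $\Phi_rY$ and $\Phi_kY$ to within $1/(8r)$ in every entry.
\item For each $i$, apply Lemma~\ref{lem:color} to row $i$ of $X\Phi_r^\top$. Form a sparse vector $\hat p^{\,i}$ from those point estimates at listed indices whose modulus is at least $L/r$.
\item Store the colorings, $\Phi_rY$, $\Phi_kY$, and the vectors $\hat p^{\,i}$ with the partial sums of their moduli.
\end{enumerate}
\end{algo}

\begin{algo}[Query]
\label{alg:query}
The input is $i\in[d]$ and a sparse $b\neq0$. Write $\hat p=\hat p^{\,i}$ and $z=Yb$.
\begin{enumerate}
\item Compute $(\Phi_kY)b$, and from it a list $Q$ for $z$.
\item Draw $t_1,\dots,t_N$ independently from the distribution $|\hat p_t|/\|\hat p\|_1$.
\item Compute point estimates $\tilde z_t$ for $t\in Q\cup\{t_1,\dots,t_N\}$, evaluating only the entries of $(\Phi_rY)b$ that they need.
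\item Output
\[
\hat x_i=\sum_{t\in Q}\hat p_t\tilde z_t+\frac{\|\hat p\|_1}{N}\sum_{a=1}^N\sgn(\hat p_{t_a})\,\tilde z_{t_a}1_{[t_a\notin Q]}.
\]
\end{enumerate}
If $\hat p=0$, output zero.
\end{algo}

By \eqref{eq:XY} and the formula $H_T=I-G_TB$, multiplying a vector by $X$ or by $Y^\top$ takes at most $L$ solves with principal submatrices of $B$ or of $B^\top$. Step~2 of Algorithm~\ref{alg:setup} is carried out in this way.

\subsection{A note on individual entries and on storage}

For $b=e_j$, equation \eqref{eq:col} turns the error bound $\epsilon\|x\|_\infty$ into $\epsilon|C_{j,j}|$. No method can achieve this with much less storage than Algorithm~\ref{alg:setup}.

\begin{proposition}
\label{prop:space}
Let $d$ be even and $1/d\le\epsilon\le1/3$. Suppose that for every admissible $A$, a data structure allows all entries $C_{i,j}$ to be recovered simultaneously to within $\epsilon|C_{j,j}|$, with probability at least $1/2$. Then it uses $\Omega(d/\epsilon)$ bits on some input with $\|C\|_\infty\le2$.
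\end{proposition}
\begin{proof}
Let $q=\lfloor1/(3\epsilon)\rfloor$, so that $1\le q\le d/2$. Fix $q$ positions in each row of the upper right $d/2\times d/2$ block. Let $A$ vanish elsewhere and take the value $0$ or $3\epsilon$ at these positions. Then $C=I+A$, and the approximate entries determine $A$. For some value of the random seed, at least half of these $2^{qd/2}$ matrices are recovered, so their encodings are distinct.
\end{proof}

\section{Probabilistic analysis of the multilevel algorithm}
\label{sec:analysis}

We first state the three results. Their proofs occupy the subsections that follow.

\begin{theorem}
\label{thm:factor}
Let $A$ be transient, and suppose that all load tests are correct. Then Algorithm~\ref{alg:hier} returns a hierarchy with $L$ levels for which $C=XY$,
\[
\|X\|_\infty\le L,\qquad\text{and}\qquad\|Yb\|_1\le64L^2s\,\|Cb\|_\infty
\]
for every $s$ and every $b$ with $s$ nonzero entries. With probability at least $1-\delta$, it makes $O(L^2+\log(1/\delta))$ trials.
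\end{theorem}

\begin{theorem}
\label{thm:main}
Let $A$ be admissible with $\|C\|_\infty\le\kappa$, and let $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:setup} can be implemented in $\tO(m/\epsilon)$ operations. It calls a linear solver $O(\epsilon^{-1}\log^{O(1)}(2d/\delta))$ times and stores $O(d\epsilon^{-1}\log^{O(1)}(2d/\delta))$ numbers.

Let $i\in[d]$, and let $b\neq0$ have $s$ nonzero entries, both chosen independently of the random choices in the setup. Put $x=Cb$. Then Algorithm~\ref{alg:query} takes $\tO(s\epsilon^{-2/3})$ operations, and with probability at least $1-\delta$,
\[
|\hat x_i-x_i|\le\epsilon s\|x\|_\infty .
\]
\end{theorem}

Replacing $\delta$ by $\delta/d^2$ gives $|\widehat C_{i,j}-C_{i,j}|\le\epsilon|C_{j,j}|$ for all pairs at once. Thus the diagonal of $C$ is found to relative error $\epsilon$ in $\tO(m/\epsilon)$ operations, and all of $\widehat C$ can be written out in $\tO(m/\epsilon+d^2\epsilon^{-2/3})$.

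The \emph{factorization norm} $\gamma_2(F)$ is the least value, over all factorizations $F=F_1F_2$, of the largest Euclidean row norm of $F_1$ times the largest Euclidean column norm of $F_2$.

\begin{theorem}
\label{thm:gamma}
For every admissible $A$, the matrix $F$ with entries $F_{i,j}=C_{i,j}/C_{j,j}$ satisfies
\[
\gamma_2(F)\le4(1+\ln d).
\]
For each $d$ there is an admissible $A$ with $\gamma_2(F)\ge\pi^{-1}\ln(2d+1)$.
\end{theorem}

For bidiagonal $B$, this contains the logarithmic bound on triangular truncation due to Kwapie\'n and Pe\l czy\'nski~\cite{KP}.

\subsection{Proof of Theorem~\ref{thm:factor}}

Fix $\ell$. An accepted trial at least halves $|J|$, and $2^L>d$. Hence at most $L$ trials are accepted, and $|U_{\ell+1}|\le Lh\le|U_\ell|/2$. It follows that $U_L=\emptyset$, so the output is a hierarchy with $L$ levels.

Each state $j$ leaves $J$ in an accepted trial in which it is light. The set $U'$ of that trial is contained in $U_{\ell+1}$, so $\mu_j(U_\ell,U_{\ell+1})\le32L$. Since $S_\ell\subseteq U_\ell$ and $T_{\ell+1}\supseteq U_{\ell+1}$, also $\mu_j(S_\ell,T_{\ell+1})\le32L$. Lemma~\ref{lem:XY} now gives both norm bounds.

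It remains to count trials. Condition on the past, and fix a path of the walk. List the distinct states of $J$ on this path in order of first visit. The $a$-th of them is visited before $U'$ only if none of the first $a$ was drawn, an event of probability $(1-a/|J|)^h$. The expected number of states of $J$ visited before $U'$ is therefore at most
\[
\sum_{a=1}^{|J|}\Big(1-\frac a{|J|}\Big)^h\le\frac{|J|}{h+1}.
\]
Average over the path and sum over the starting states in $U_\ell$. This gives
\[
\ex\sum_{j\in J}\mu_j(U_\ell,U')\le\frac{|U_\ell|\,|J|}{h+1}\le2L|J|.
\]
So the expected number of $j\in J$ with load above $8L$ is at most $|J|/4$. With probability at least $1/2$ there are at most $|J|/2$ of them, and then the trial is accepted. At most $L^2$ trials are accepted in all. Comparison with a binomial variable and a Chernoff bound complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

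\emph{The damping step.} Let $x'$ solve $(I-(1-\eta)A)x'=b$. Then $x'=x-\eta CAx'$, so $\|x'-x\|_\infty\le(\epsilon/8)\|x'\|_\infty$. Hence $\|x'\|_\infty\le\frac87\|x\|_\infty$ and $\|x'-x\|_\infty\le\frac\epsilon7\|x\|_\infty$. It therefore suffices to prove
\begin{equation}
\label{eq:goal}
|\hat x_i-x'_i|\le\tfrac12\epsilon s\|x'\|_\infty .
\end{equation}

\emph{The cost.} We abort Algorithm~\ref{alg:hier} if it exceeds the number of trials allowed by Theorem~\ref{thm:factor} for failure probability $\delta/12$. By Lemma~\ref{lem:solves} in Appendix~A, we can arrange that with probability at least $1-\delta/3$ there is no abort, all load tests are correct, and Step~2 of the setup attains its stated accuracy. That step makes $O(rL^2\log(2d/\delta))$ solves, and each solve costs $\tO(m)$. Step~3 costs $\tO(r)$ per row. The bounds on the setup and on storage follow.

In a query, each entry of $(\Phi_kY)b$ or $(\Phi_rY)b$ costs $O(s)$, and $\tO(k)$ entries are used. Sampling from $\hat p$ and looking up its entries take a binary search each. The total is $\tO(sk)=\tO(s\epsilon^{-2/3})$.

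\emph{The row of $X$.} Let $p$ be row $i$ of $X$ and $z=Yb$, so that $x'_i=p\cdot z$. The colorings are independent of $p$ and $z$. Apply Lemma~\ref{lem:color} to $p$ with the bound $\|p\|_1\le L$. A retained entry satisfies $|\hat p_t-p_t|\le L/(2r)\le|\hat p_t|/2$, so $|\hat p_t|\le2|p_t|$. An entry that is not retained satisfies $|p_t|\le3L/(2r)$. Thus, except with probability $\delta/6$,
\begin{equation}
\label{eq:p}
\|\hat p\|_1\le2L,\qquad\|\hat p-p\|_\infty\le2L/r .
\end{equation}

\emph{The vector $z$.} Put $\Lambda=64L^2s\|x'\|_\infty$, which bounds $\|z\|_1$ by Theorem~\ref{thm:factor}. Since $\|b\|_\infty\le2\|x'\|_\infty$, the errors in the stored matrices change each measurement of $z$ by at most $\|b\|_1/(8r)\le\Lambda/(8r)\le\Lambda/(8k)$. Apply Lemma~\ref{lem:color} to $z$ with both $\Phi_r$ and $\Phi_k$. Except with probability $\delta/3$,
\begin{equation}
\label{eq:z}
\|\tilde z-z\|_\infty\le\Lambda/(2r),\qquad|z_t|<\Lambda/k\quad\text{for all }t\notin Q .
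\end{equation}
Here $\tilde z$ is the vector of all point estimates, whether or not the query evaluates them.

\emph{The sampling step.} Condition on a setup for which \eqref{eq:p} and \eqref{eq:z} hold. The output $\hat x_i$ then has mean $\hat p\cdot\tilde z$. Its random part is an average of $N$ independent terms, each of modulus at most $2L(\Lambda/k+\Lambda/(2r))\le3L\Lambda/k$. By Hoeffding's inequality, except with probability $2e^{-N/(2k)}\le\delta/6$,
\[
|\hat x_i-\hat p\cdot\tilde z|\le3L\Lambda k^{-3/2}\le3L\Lambda/r .
\]
By \eqref{eq:p} and \eqref{eq:z},
\[
|\hat p\cdot\tilde z-p\cdot z|\le\|\hat p\|_1\|\tilde z-z\|_\infty+\|\hat p-p\|_\infty\|z\|_1\le3L\Lambda/r .
\]
The total error is at most $6L\Lambda/r=384L^3s\|x'\|_\infty/r$, which gives \eqref{eq:goal}. The failure probabilities add up to at most $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:gamma}}

Here we use $d$ levels of one state each, in a random order. Let $w$ be a positive probability vector on $[d]$, and let $\xi_t$ be independent exponential variables with rates $w_t$. Let $R_t=\{u:\xi_u<\xi_t\}$ be the set of states that \emph{outrank} $t$. Put
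\[
f(i,t)=\pr_i(\tau_t<\tau_{R_t}),\qquad g(t,j)=\pr_t(\tau_j<\tau_{R_t}),
\]
where the ranks are held fixed.

\begin{lemma}
\label{lem:records}
Let $A$ be transient. With expectations taken over the ranks,
\[
\ex\sum_tf(i,t)\le1+\ln\frac1{w_i},\qquad\ex\sum_jw_j\,g(t,j)\le w_t\Big(1+\ln\frac1{w_t}\Big).
\]
\end{lemma}
\begin{proof}
Fix a path, let $v_1,v_2,\dots$ be its distinct states in order of first visit, and put $\sigma_a=w_{v_1}+\dots+w_{v_a}$. Then
\[
\sum_aw_{v_a}/\sigma_a\le1+\int_{\sigma_1}^1\frac{du}u=1+\ln(1/w_{v_1}).
\]
The state $v_a$ is reached before $R_{v_a}$ exactly when it outranks $v_1,\dots,v_{a-1}$. This has probability $w_{v_a}/\sigma_a$. It is reached before $R_{v_1}$ exactly when $v_1$ outranks $v_2,\dots,v_a$. This has probability $w_{v_1}/\sigma_a$. Sum over $a$, with the factor $w_{v_a}$ in the second case, and average over the path.
\end{proof}

We use the dual formula~\cite[Theorem~9]{LSS}
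\[
\gamma_2(F)=\max_{\|u\|_2=\|v\|_2=1}\|\diag(u)\,F\diag(v)\|_*,
\]
where $\|\cdot\|_*$ is the sum of the singular values. By continuity we may assume that $A$ is transient and that $u$ has no zero entry. Put $w_i=(u_i^2+v_i^2)/2$, $D=\diag(w)$ and $\Delta=\diag(C_{1,1},\dots,C_{d,d})$. Since $|u_i|,|v_i|\le\sqrt{2w_i}$, the quantity to be bounded is at most $2\|D^{1/2}FD^{1/2}\|_*$.

Form the hierarchy in which the set above the level $\{t\}$ is $R_t$. Its factors satisfy $|X_{i,t}|\le f(i,t)$. By Lemma~\ref{lem:local} and \eqref{eq:col}, they also satisfy $|Y_{t,j}|\le2|C_{j,j}|\,g(t,j)$. Now $f,g\le1$ and $\sum_iw_i\ln(1/w_i)\le\ln d$. So Lemma~\ref{lem:records} bounds the Frobenius norms:
\[
\ex\|D^{1/2}X\|_{\rm F}^2\le1+\ln d,\qquad\ex\|Y\Delta^{-1}D^{1/2}\|_{\rm F}^2\le4(1+\ln d).
\]
For every order we have $F=XY\Delta^{-1}$, and $\|M_1M_2\|_*\le\|M_1\|_{\rm F}\|M_2\|_{\rm F}$. The Cauchy--Schwarz inequality gives $\|D^{1/2}FD^{1/2}\|_*\le2(1+\ln d)$, which proves the upper bound.

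For the lower bound, let $A_{i,i+1}=1$ and let the other entries vanish. Then $F$ is the upper triangular matrix of ones. Its singular values are
\[
\Big(2\sin\frac{(2a-1)\pi}{4d+2}\Big)^{-1}\ge\frac{2d+1}{(2a-1)\pi},\qquad a=1,\dots,d .
\]
Constant vectors $u$ and $v$ give $\gamma_2(F)\ge\frac2\pi\sum_{a=1}^d\frac1{2a-1}\ge\frac1\pi\ln(2d+1)$.\qed

\begin{remark}
The hypothesis $\|A\|_\infty\le1$ cannot be replaced by $\|A\|_2\le1$. Let $K$ be skew-symmetric with arbitrary signs $\pm1$ above the diagonal. Then $A=(K-I)(I+K)^{-1}$ is orthogonal and $C=(I+K)/2$. Recovering the entries of $C$ to within $|C_{j,j}|/2$ requires $\Omega(d^2)$ bits.
\end{remark}

\section{Applications}
\label{sec:app}

The consequences in this section are theoretical. We report no numerical experiments, and we have not optimized constants or logarithmic factors.

\subsection{Commute times and escape probabilities}

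Let $P$ be an irreducible stochastic matrix of order $d\ge2$ with $m$ nonzero entries. In this section, $\pr_i$ and $\ex_i$ refer to the chain with transition matrix $P$. Its commute times are $\com(j,k)=\ex_j\tau_k+\ex_k\tau_j$.

\begin{corollary}
\label{cor:chain}
Let $\kappa\ge2$ be a given upper bound on all mean hitting times, and let $\epsilon,\delta\in(0,1)$. In $\tO(m/\epsilon)$ operations one can build a structure of $\tO(d/\epsilon)$ numbers with the following property. For any $i$ and $j\neq k$, it returns $\com(j,k)$ to relative error $\epsilon$ and $\pr_i(\tau_j<\tau_k)$ to additive error $\epsilon$, in $\tO(\epsilon^{-2/3})$ operations. With probability at least $1-\delta$, the answers for all triples are correct.
\end{corollary}
\begin{proof}
Fix a state $o$, and let $A$ be $P$ with row and column $o$ deleted. It is transient, and $\|C\|_\infty=\max_u\ex_u\tau_o\le\kappa$. Let $\pi$ be the stationary distribution, and let $h_v(u)=\ex_u\tau_v$. First-step analysis and the formula $1/\pi_v$ for the mean return time give $(I-P)h_v=\one-e_v/\pi_v$. Therefore
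\[
x=h_k-h_j-\big(h_k(o)-h_j(o)\big)\one
\]
vanishes at $o$ and solves $(I-P)x=e_j/\pi_j-e_k/\pi_k$. After coordinate $o$ is deleted, $x=Cb$ for a vector $b$ with at most two nonzero entries.

The vector $x$ is harmonic off $\{j,k\}$, and $x_j-x_k=\com(j,k)$. Hence
\[
x_i-x_k=\com(j,k)\,\pr_i(\tau_j<\tau_k)\qquad\text{for all }i.
\]
All coordinates of $x$, including $x_o=0$, thus lie in an interval of length $\com(j,k)$. So $\|x\|_\infty\le\com(j,k)$.

To form $b$ we need $\pi$. Off $o$, the row vector $\pi^\top/\pi_o$ equals $P_{o,\cdot}\,C$. Also $\pi_v\ge1/(1+\kappa)$ for all $v$, and the diagonal entries of $I-A$ are at least $1/\kappa$. One call to the solver of Appendix~A therefore gives all the numbers $1/\pi_v$ to within $\epsilon/(100\kappa)$, in $\tO(m)$ operations. This perturbs $x$ by at most $\epsilon/100$, whereas $\com(j,k)\ge2$.

Apply Theorem~\ref{thm:main} with accuracy $\epsilon/20$ and failure probability $\delta/(2d^3)$. It returns each of $x_i,x_j,x_k$ to within $(\epsilon/6)\com(j,k)$. The answers $\hat x_j-\hat x_k$ and $(\hat x_i-\hat x_k)/(\hat x_j-\hat x_k)$ then have the stated accuracy. A union bound covers all triples.
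\end{proof}

\subsection{An application in graph analytics}

\begin{corollary}
\label{cor:res}
Consider a connected undirected graph with $d$ vertices, $m$ edges and positive weights whose ratios are at most $d^{O(1)}$. Let $\mathcal S$ be any set of pairs of vertices. With probability at least $1-\delta$, the effective resistances of all pairs in $\mathcal S$ can be computed to relative error $\epsilon$ in
\[
\tO\big(m/\epsilon+|\mathcal S|\,\epsilon^{-2/3}\big)
\]
operations. In particular, the resistances of all edges take $\tO(m/\epsilon)$ operations.
\end{corollary}
\begin{proof}
For the random walk on the graph, $\com(j,k)$ is twice the total edge weight times the effective resistance between $j$ and $k$~\cite{CRRST}. All mean hitting times are therefore at most $d^{O(1)}$, and Corollary~\ref{cor:chain} applies.
\end{proof}

For dense graphs one can sparsify first. For polynomially bounded integer weights, Chu et al.~\cite{Chu} construct in $m^{1+o(1)}$ time a graph with $d^{1+o(1)}/\epsilon$ edges that, with high probability, preserves all resistances within a factor $1\pm\epsilon$. Its mean hitting times are again polynomially bounded, because an edge weight is at most the reciprocal of the resistance between its ends. Applying Corollary~\ref{cor:chain} to that graph, for $\epsilon\ge d^{-3/4}$, gives all $\binom d2$ resistances in $d^{2+o(1)}\epsilon^{-2/3}$ operations without fast matrix multiplication. For such methods, this lies between the earlier bound $\tO(d^2/\epsilon)$ of~\cite{JS} and the conditional lower bound of order $d^2\epsilon^{-1/2}$ in~\cite{DKS}.

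\section{Conclusion}
\label{sec:conc}

Regeneration on logarithmically many nested sets reduces the $d^2$ regenerative quantities of a diagonally dominant inverse to $\tO(d/\epsilon)$. These can be computed in $\tO(m/\epsilon)$ operations, and they resolve sparse right-hand sides with an error proportional to the solution. Commute times, escape probabilities and effective resistances follow from the case of two nonzero entries.

Two questions remain. The first is whether the query exponent $2/3$ can be lowered with the same storage. The second is whether walks alone, without a linear solver, can match the setup cost. Appendix~B achieves nearly linear cost at fixed accuracy for individual entries, but only when the expected number of returns to each state is polylogarithmic.

\appendix

\section*{Appendix A: Linear solves and the load test}
\setcounter{section}{1}\setcounter{theorem}{0}

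We use the following result, which is \cite[Theorem~42]{CKPPSV} combined with the Eulerian solver of \cite[Corollary~1.2]{CKKPPRS}. Let $K$ be a nonsingular real matrix of order at most $d$ that is row or column diagonally dominant and has $O(m)$ nonzero entries. Suppose that its condition number and the ratios of its diagonal entries are at most $\kappa'$. Given $v$ and $\zeta\in(0,1)$, one can compute, with high probability, a vector $u$ with
\[
\|Ku-v\|_2\le\zeta\|v\|_2
\]
in $O(m\log^{O(1)}(d\kappa'/\zeta))$ operations. The residual can be checked, so $O(\log(2/\delta))$ repetitions reduce the failure probability to $\delta$. We count these repetitions as one call.

\begin{lemma}
\label{lem:solves}
Let $\|A\|_\infty\le1-\eta$, with $\eta$ and $r$ as in Section~\ref{sec:alg}. With failure probability at most $\delta$ in each case:
\begin{enumerate}
\item[(i)] For a $0/1$ vector $v$ and a hierarchy with $L$ levels, $Xv$ and $Y^\top v$ can each be computed to within $1/(8r)$ in every entry, with at most $L$ solves.
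\item[(ii)] A correct load test can be carried out with $O(\log(2d/\delta))$ solves and $\tO(m)$ further operations.
\end{enumerate}
Each solve costs $\tO(m)$ operations.
\end{lemma}
\begin{proof}
Every principal submatrix of $I-A$ or $I-|A|$ has diagonal entries in $[\eta,2]$ and an inverse of $\infty$-norm at most $1/\eta$. So the solver applies to it and to its transpose with $\kappa'=(2d/\eta)^{O(1)}$. A solve then has error at most $\zeta\sqrt d\,\|v\|_2/\eta$. In (i) the right-hand sides have Euclidean norm at most $2\sqrt d$, so $\zeta=\eta/(16dLr)$ suffices.

For (ii), the load is zero on $T$. Let $K$ be the principal submatrix of $I-|A|$ off $T$. For $j\notin T$, equation \eqref{eq:bar} gives
\[
\mu_j(S,T)=\frac{(\one_{S\setminus T}^\top K^{-1})_j}{(K^{-1})_{j,j}},\qquad(K^{-1})_{j,j}\ge1 .
\]
One solve gives all the numerators to within $1/2$. For the denominators we use the random projection of~\cite{SS}, in the nonsymmetric form of~\cite{CKPPSV}.

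With one solve, find $y$ such that $\|K^\top y-\one\|_\infty\le1/2$. Since $K^{-1}\ge I$ entrywise, $1/2\le y_j\le2d/\eta$. The symmetric matrix
\[
M=\tfrac12\big(\diag(y)K+K^\top\diag(y)\big)
\]
has nonpositive off-diagonal entries and nonnegative row sums. Hence $M=E^\top E$, where the rows of $E$ are $\sqrt{-M_{u,v}}\,(e_u-e_v)^\top$ for $u<v$ with $M_{u,v}\neq0$, and $\sqrt{(M\one)_u}\,e_u^\top$ for each $u$. The matrix $E$ has $O(m)$ nonzero entries. For $c=K^{-1}e_j$,
\[
\|Ec\|_2^2=c^\top\diag(y)Kc=y_j\,(K^{-1})_{j,j}\ge\tfrac12 .
\]

Let $\Psi$ have $n=O(\log(2d/\delta))$ rows of independent entries $\pm n^{-1/2}$. By~\cite{Ach}, with probability at least $1-\delta/2$, multiplication by $\Psi$ preserves all these squared norms within a factor $1\pm1/4$. With $n$ solves, compute $\Psi EK^{-1}$ to within $1/(100\sqrt n)$ in every entry. All right-hand sides are polynomially bounded in $d/\eta$, so each solve costs $\tO(m)$. The squared norm of the computed column $j$, divided by $y_j$, then lies between $0.7$ and $1.3$ times $(K^{-1})_{j,j}$.

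The resulting estimates satisfy $\frac23\mu_j-1\le\tilde\mu_j\le\frac32\mu_j+1$. Declaring $j$ heavy exactly when $\tilde\mu_j>16L$ gives a correct test.
\end{proof}

\section*{Appendix B: A variant that uses only walks}
\setcounter{section}{2}\setcounter{theorem}{0}

Random ranks also give a pure Monte Carlo method. One \emph{replicate} ranks the states uniformly at random. From each state $t$ it runs one independent walk, called a \emph{segment}, until the walk dies or reaches a state $a(t)$ that outranks $t$. It stores $a(t)$, the final weight $\omega(t)$, and the weighted visit counts $V_t(j)$ before the stopping time. The estimate of $C_{i,j}$ is
\[
V_i(j)+\omega(i)\,V_{a(i)}(j)+\omega(i)\,\omega(a(i))\,V_{a(a(i))}(j)+\cdots,
\]
and the sum ends with the first segment that dies. Like Wilson's algorithm~\cite{Wilson}, this method has a cost governed by the diagonal of the Green matrix.

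\begin{proposition}
Let $A$ be transient, $\bar C=(I-|A|)^{-1}$ and $\beta=\max_j\bar C_{j,j}$. One replicate makes at most $\beta d(1+\ln d)$ transitions in expectation. It gives an unbiased estimate of every entry of $C$, and each estimate uses at most $1+\ln d$ segments in expectation. For $\epsilon,\delta\in(0,1)$, the average of $O(\epsilon^{-2}\log(2d/\delta))$ independent replicates is within $\epsilon\bar C_{j,j}$ of $C_{i,j}$ for all $i,j$, with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Given the ranks, \eqref{eq:bar} shows that the segment from $t$ has expected length
\[
\sum_j\bar G_{R_t}(t,j)\le\beta\sum_jg(t,j).
\]
Lemma~\ref{lem:records} with uniform $w$ gives the bound on the number of transitions.

The states $i,a(i),a(a(i)),\dots$ have strictly increasing rank, so each uses a fresh segment. By the strong Markov property, the concatenation of these segments is a complete walk from $i$. The estimate is the weighted number of visits of this walk to $j$, whose mean is $C_{i,j}$. Given the ranks, the expected number of segments is $\sum_tf(i,t)$, and Lemma~\ref{lem:records} applies again.

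Finally, the modulus of the estimate is at most the number of visits to $j$. This number exceeds an integer $n$ with probability at most $(1-1/\bar C_{j,j})^n$. Bernstein's inequality for subexponential variables and a union bound finish the proof.
\end{proof}

For the seven-point Dirichlet Laplacian on a cubic grid, scaled to unit diagonal, $\beta$ is bounded because simple random walk on $\mathbb Z^3$ is transient. A replicate then costs $O(d\log d)$ transitions. Running the $d$ walks separately to their ends costs order $d^{5/3}$.

\end{document}
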